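# Near-Optimal Control of Autonomous Vehicles Crossing Any Number of Traffic Lights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a vehicle that must cross a sequence of traffic lights on green while minimizing a positively weighted sum of travel time and integrated squared acceleration. The acceleration is bounded, and the speed lies between two positive limits. For one light the problem has an analytical solution. We treat any number of lights, with rational data and explicitly listed green windows. We give an algorithm that decides feasibility and returns a trajectory that meets every constraint exactly and costs at most $1+\varepsilon$ times the global optimum. It uses a number of real operations, including root extractions of bounded degree, that is polynomial in the input size and $1/\varepsilon$. In the bit model the same cost is attained for feasible instances, with speed and acceleration limits met to a tolerance $\zeta$, in time that is also polynomial in $\log(1/\zeta)$. Finally, exact optimization is NP-hard even when all lights have the same cycle time and green fraction.

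## I. Introduction

A vehicle that knows the timing of the signals ahead can shape its speed so that it never waits at a red light. Meng and Cassandras [1], [2] formulated this as the ECO-AND optimal control problem for a double integrator and solved it analytically for one light. They first ignore the light. If the resulting arrival time is red, they compare the two neighboring ends of green windows. The underlying fixed-time problem has since been put in closed form by Tzortzoglou, Beaver and Malikopoulos [3].

With several lights, a green window must be selected at each of them, and the number of selections grows exponentially. Meng and Cassandras [4], [5] showed that the optimal acceleration remains piecewise affine and derived a finite-dimensional parametric program. The program in [4] is nonconvex and has one integer variable per light. Other work uses pruning and graph search [6], dynamic programming on a grid [7], or numerical mixed-integer optimal control [8]. For travel time alone, Johnson and Hauser [9] gave an exact planner, polynomial under additional assumptions, that propagates reachable speeds between tangent points of obstacles in the position–time plane. Donald, Xavier, Canny and Reif [10] approximate minimum-time motions that have a safety margin. For the time–energy objective with many lights, we know of no earlier polynomial algorithm with a guarantee against the global optimum, and of no hardness proof.

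Our focus is on these two questions. The main difficulty is that speeds cannot be rounded. The speeds with which a light can be crossed may form an arbitrarily short interval, determined by distant lights. We overcome this by splitting the speed range into polynomially many intervals on which the cost-to-go is nearly quasi-concave. Within each interval, only the slowest and the fastest arrival then need to be remembered. With rational data, listed windows, positive weights and a positive minimum speed, our contributions are:

- A fully polynomial approximation scheme in the real-number model for any number of lights. It violates no constraint and needs no feasibility margin (Theorem 2).
- A version in the bit model that respects the lights exactly and the speed and acceleration limits to a tolerance (Corollary 3).
- NP-hardness of the exact problem, for every fixed choice of limits, weights and cycle time with the initial speed strictly between the speed limits (Theorem 4). Thus the exact solution of [1] has no polynomial-time extension to many lights unless P = NP.

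Several tools are borrowed. Working at the ends of red intervals follows [9], and the description of arcs by affine pieces of constant sign follows [4]. Rounding costs is classical [11]. Keeping two extreme values per interval comes from the subset-sum scheme of Kellerer et al. [12]. The quadratic function in our reduction is a half-product in the sense of Badics and Boros [13].

Section II formulates the problem. Subsection III-A develops the approximation scheme, and Subsection III-B proves hardness. Section IV works through an example, and Section V concludes. The lemmas are proved in the appendices.

## II. Problem Formulation

The position, speed and acceleration of the vehicle obey

$$\dot x=v,\qquad \dot v=u,\qquad v_{\min}\le v\le v_{\max},\qquad -b\le u\le a, \tag{1}$$

where $0<v_{\min}<v_{\max}$ and $a,b>0$. A trajectory satisfying (1) is *admissible*. Lights stand at $0<L_1<\dots<L_N$. Each has a nonempty finite list of closed green windows $[t^-,t^+]\subset[0,\infty)$, and $M$ is the total number of windows. For a periodic light we list the windows that meet $[0,L_N/v_{\min}]$. A trajectory is *green* if it crosses each light within one of its windows.

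**Problem 1** (ECO-AND with $N$ lights). Given $\rho_t,\rho_u>0$ and $v_0\in[v_{\min},v_{\max}]$, minimize

$$J=\rho_t t_N+\rho_u\int_0^{t_N}u^2\,dt$$

over admissible green trajectories with $x(0)=0$ and $v(0)=v_0$, where $t_N$ is the arrival time at $L_N$.

The optimal value is $J^*$. All data are rational numbers of at most $\beta$ bits. Unless otherwise specified, trajectories continue at constant speed after arrival.

A *corner* is a point $p=(t_p,L_i)$, where $t_p>0$ is an endpoint of a window of light $i$. A corner is *ahead of* $p$ if both its coordinates are larger. If $p$ is the origin or a corner of a light $i<N$, let $V_p(w)$ be the least value of

$$\rho_t t_N+\rho_u\int_{t_p}^{t_N}u^2\,dt$$

over admissible trajectories that leave $p$ with speed $w$ and cross the remaining lights on green. Set $V_p(w)=\infty$ if there are none. Finite values are attained, by the Arzelà–Ascoli theorem and weak lower semicontinuity of the energy $\int u^2$.

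Fix an integer $\Lambda\ge2$ with $\log\Lambda=O(\beta)$ such that $[1/\Lambda,\Lambda]$ contains

$$a,\ b,\ v_{\min},\ v_{\max},\ \rho_t,\ \rho_u,\ L_N/v_{\min},\ L_N/v_{\max},$$

all corner times, and all positive differences of corner times. Every finite value of $V_p$, including $J^*$, then lies in $[\Lambda^{-2},2\Lambda^4]$.

A *real operation* is an arithmetic operation, a comparison, or the extraction of the real roots of a polynomial whose degree is bounded by an absolute constant.

## III. Main Results

We begin with a rule for modifying trajectories. Light $i$ is crossed in $[t^-,t^+]$ exactly when $x(t^-)\le L_i\le x(t^+)$, where a condition at a time before departure is read with the departure position. Say that replacing $x$ by $\tilde x$ *sweeps* the corner $(t,L)$ if

$$\tilde x(t)<L\le x(t)\qquad\text{or}\qquad x(t)\le L<\tilde x(t).$$

If $x$ is green from $p$ and no corner ahead of $p$ is swept, then $\tilde x$ is green as well.

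Call an admissible arc *simple* if it has at most five pieces, on each of which $u$ is affine and does not change sign. Suppose a piece has duration $s$, initial speed $v$ and end accelerations $u_1,u_2$. Its speed change, length and energy are

$$\frac{s(u_1+u_2)}2,\qquad vs+\frac{s^2(2u_1+u_2)}6,\qquad \frac{s(u_1^2+u_1u_2+u_2^2)}3. \tag{2}$$

The limits in (1) need to be checked only at the ends of the pieces. The following lemma is a form of the structure results of [1], [4].

**Lemma 1.** Let $x$ attain $V_p(w)<\infty$, and cut it at the corners it touches.

1. Each resulting arc is simple, and on it $v$ is convex or concave.
2. If $x$ touches no corner ahead of $p$, then $v$ is concave on $[t_p,\infty)$.

The proof is given in Appendix A.

We also use quantifier elimination in the following form [14, Theorem 14.16].

**(QE)** Consider a formula with one free real variable, $k$ existentially quantified real variables, and $s$ polynomials of degree at most $\delta\ge2$. An equivalent quantifier-free formula, with polynomials of degree $\delta^{O(k)}$, can be computed with $(s\delta)^{O(k)}$ arithmetic operations and comparisons. If the input coefficients are integers of $\lambda$ bits, all integers produced have $\lambda\delta^{O(k)}$ bits.

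### A. Approximate Optimal Control Problem

We first show how to change the initial speed of an arc without changing its final state. Let $x$ be admissible on $[0,\ell]$, with $x(0)=0$ and $v(0)=\nu$. Put $m=x(\ell)/\ell$, $E=\int_0^\ell u^2\,dt$, and

$$\begin{aligned}
A&=\nu+\frac{a\ell}2-m=\int_0^\ell\Big(1-\frac t\ell\Big)(a-u)\,dt\ge0,\\
B&=m-\nu+\frac{b\ell}2=\int_0^\ell\Big(1-\frac t\ell\Big)(u+b)\,dt\ge0.
\end{aligned} \tag{3}$$

An *$\eta$-lowering* of $x$ is an admissible arc $\tilde x$ on $[0,\ell]$ with initial speed $\nu-\eta$, the same final position and speed as $x$, and

$$x(t)-\eta t\le\tilde x(t)\le x(t).$$

Its energy minus $E$ is denoted by $\Delta E$.

**Lemma 2.** Suppose that $v$ is convex on $[0,\ell]$ and $0<\eta\le\nu-v_{\min}$.

(a) If $0<\kappa\le1/3$, $2\eta\le\kappa A$ and $9\kappa\eta\le\min\{B,v_{\max}-\nu\}$, there is an $\eta$-lowering with

$$\Delta E\le2\eta\min\{a,\sqrt{E/\ell}\}+\frac{10\eta^2}{\kappa\ell}.$$

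(b) If $A-\eta\ge2A^2/(a\ell)$, there is an $\eta$-lowering with $\Delta E\le4aA$.

The proof is given in Appendix B. It does not use the sign of the speed limits.

Next we partition the speed range at a corner $p$. For each corner ahead of $p$, let $(t,L)$ be its coordinates relative to $p$, and form

$$\frac Lt-\frac{at}2,\qquad \frac Lt,\qquad \frac Lt+\frac{bt}2. \tag{4}$$

These are the initial speeds from which full acceleration, cruising and full braking hit that corner. The *critical speeds* of $p$ are $v_{\min}$, $v_{\max}$ and the numbers (4) between them.

Let $0<\varepsilon\le1$. We may assume that $1/\varepsilon$ is an integer. Set

$$\theta=\frac{\varepsilon}{30N},\qquad \gamma=\beta+\lceil\log_2(1/\theta)\rceil,\qquad z_*=\frac{\theta}{72^2\Lambda^6}.$$

Choose rational numbers $1/2=z_0>z_1>\dots>z_K$ with $z_K\le2^{-\gamma2^{CN}}$, where $C$ is an absolute constant fixed below. Each step must be of one of two kinds:

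- *coarse:* $z_k\le(1+\theta)z_{k+1}$;
- *fine:* $z_k\le z_*$ and $z_{k+1}\ge z_k^{3/2}$.

To obtain such a sequence, divide by $1+\theta$ until the value is at most $z_*$. Then pass to the next smaller power of two, and iterate $2^{-e}\mapsto2^{-\lfloor3e/2\rfloor}$. This gives $K=O(\gamma/\theta)$, and repeated squaring computes the sequence in polynomially many operations.

For consecutive critical speeds $c^-<c^+$, put $G=c^+-c^-$ and cut $[c^-,c^+]$ at all points $c^-+Gz_k$ and $c^+-Gz_k$. The resulting closed intervals are the *buckets* of $p$. There are $O(MK)$ of them. A bucket containing a critical speed is *innermost*. Every other bucket is coarse or fine, according to its step.

**Theorem 1.** Let $p$ be a corner of a light $i<N$. If $w^-\le\nu\le w^+$ lie in one bucket of $p$, then

$$\min\{V_p(w^-),V_p(w^+)\}\le(1+3\theta)V_p(\nu).$$

*Proof.* We may assume $w^-<\nu<w^+$ and $V_p(\nu)<\infty$.

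**Innermost buckets.** Let $I$ be the bucket and $c$ its critical endpoint. Choose a rational $Y$ of $O(\gamma)$ bits with $V_p(\nu)\le Y\le(1+\theta)V_p(\nu)$, and put $S=\{w:V_p(w)\le Y\}$.

By Lemma 1, $w\in S$ exactly when some green concatenation of simple arcs, one for each remaining road segment, starts with speed $w$ and costs at most $Y$. Use as variables the parameters in (2) and the time, position and speed at each junction. This exhibits $S$ as the projection of a compact set in $O(N)$ variables, defined by polynomials of bounded degree with $O(\gamma)$-bit integer coefficients.

Thus $S$ is closed. By (QE), each boundary point of $S$ is a root of a nonzero integer polynomial of degree $2^{O(N)}$ with $\gamma2^{O(N)}$-bit coefficients. The rational number $c$ has $O(\beta)$ bits. Shifting the variable by $c$ and applying Cauchy's root bound shows that any boundary point other than $c$ is at distance at least $2^{-\gamma2^{O(N)}}$ from $c$.

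Fix $C$ so that this distance exceeds $\Lambda z_K$, which bounds the length of $I$. The connected set $I\setminus\{c\}$ then contains $\nu\in S$ and no boundary point of $S$. Hence $I\subset S$, as required.

**Other buckets.** Let $x$ attain $V_p(\nu)$, and measure time and position from $p$. Only corners ahead of $p$ are considered. Let $\tau$ be the first time at which $x$ touches one, with $\tau=\infty$ if it touches none.

By Lemma 1, $v$ is convex or concave up to time $\tau$. If it is concave, and in particular whenever $\tau=\infty$, reflect positions and speeds. Reflection exchanges $a$ with $b$, the two speed limits, and $w^-$ with $w^+$. It preserves (4), the bucket construction and the notion of sweeping. We may therefore assume that $v$ is convex up to time $\tau$.

We shall construct an admissible $\tilde x\le x$ with initial speed $w^-$ that sweeps no corner. If $\tau<\infty$, it will rejoin $x$ by time $\tau$, so the arrival time is unchanged. If $\tau=\infty$, we have reflected, so the actual vehicle arrives no later. It therefore suffices to bound the increase in energy.

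Let $c^-<c^+$ be the consecutive critical speeds around $\nu$, and put

$$\eta=\nu-w^-,\qquad d^-=\nu-c^-,\qquad d^+=c^+-\nu,\qquad d=\min\{d^-,d^+\}.$$

Note that $\eta<d^-\le\nu-v_{\min}$ and $d^+\le v_{\max}-\nu$. Consider the corners $(t,L)$ satisfying

$$0\le x(t)-L<\eta t. \tag{5}$$

If there are none, then $\tau=\infty$. The speed $\max\{v-\eta,v_{\min}\}$ then sweeps no corner and uses no more energy, so we are done.

Otherwise, let $(\ell,L)$ be an earliest such corner. Then $1/\Lambda\le\ell\le\tau$. An $\eta$-lowering on $[0,\ell]$, continued by $x$, sweeps no corner, because a swept corner would satisfy (5) at an earlier time.

In the notation of (3), we have $0\le m-L/\ell<\eta$. None of the three numbers (4) for this corner lies in $(c^-,c^+)$. The first belongs to $(\nu-A-\eta,\nu-A]$, so it is at most $\nu$ and hence at most $c^-$. The third belongs to $(\nu+B-\eta,\nu+B]$, so it exceeds $c^-$ and hence is at least $c^+$. The second is at distance at least $d$ from $\nu$. Consequently,

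$$A\ge d^--\eta,\qquad B\ge d^+,\qquad |m-\nu|\ge d-\eta. \tag{6}$$

*Case I: a coarse bucket.* Here $\eta\le\theta d\le d/30$. By (6), Lemma 2(a) applies with $\kappa=1/3$. Since $m-\nu=\int_0^\ell(1-t/\ell)u\,dt$, the Cauchy–Schwarz inequality gives $(m-\nu)^2\le E\ell/3$. By (6), $d\le\sqrt{E\ell}$. Therefore

$$\Delta E\le(2\theta+30\theta^2)E\le3\theta E,$$

which proves the claim in this case.

In the remaining cases, write $z=z_k\le z_*$ for the larger number in the fine step. We use $G\le\Lambda$ and $72\Lambda^3\sqrt z\le1$.

*Case II: a fine bucket near $c^+$.* Here $\eta\le Gz$, $d^+\ge Gz^{3/2}$ and $d^-\ge G/2$. Thus $A\ge G/4$. With $\kappa=8z$,

$$2\eta\le\kappa A,\qquad 9\kappa\eta\le72Gz^2\le Gz^{3/2}\le d^+.$$

Lemma 2(a) gives $\Delta E\le2\Lambda^2z+\frac54\Lambda^3z\le4\Lambda^3z$.

*Case III: a fine bucket near $c^-$.* Here

$$\eta<d^-\le Gz,\qquad d^--\eta\ge Gz^{3/2},\qquad d^+\ge G/2.$$

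If $A\ge6d^-$, Lemma 2(a) applies with $\kappa=1/3$ and gives $\Delta E\le2\Lambda^2z+30\Lambda^3z^2\le4\Lambda^3z$.

Suppose instead that $A<6d^-$. Define $A(t)=\nu+at/2-x(t)/t$, and let $\ell'$ be the first time $t\ge\ell$ at which $A(t)\ge d^-$. This time exists and is at most $\tau$. Indeed, if $\tau<\infty$, then $\nu-A(\tau)$ is one of the numbers (4) and is at most $\nu$, hence at most $c^-$. If $\tau=\infty$, then $A(t)\to\infty$ because the speed is bounded.

We have $d^-\le A(\ell')\le6d^-$, and so

$$\frac{2A(\ell')^2}{a\ell'}\le72\Lambda^3Gz^2\le Gz^{3/2}\le A(\ell')-\eta.$$

Lemma 2(b) gives an $\eta$-lowering on $[0,\ell']$ with $\Delta E\le24\Lambda^2z$.

If $\ell'=\ell$, it sweeps no corner, as shown above. If $\ell'>\ell$, then $A(\ell')=d^-$. Put $\Pi(t)=c^-t+at^2/2$. The function $\tilde x-\Pi$ is concave and vanishes at $0$ and $\ell'$, so $\tilde x\ge\Pi$ on $[0,\ell']$. Any corner with $L\le x(t)$ has $L/t-at/2\le\nu$, hence $L/t-at/2\le c^-$. This says $L\le\Pi(t)$, so again no corner is swept.

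In Cases II and III the cost increases by at most $24\Lambda^4z_*\le\theta\Lambda^{-2}\le\theta V_p(\nu)$. ∎

We can now state the main result.

**Theorem 2.** There is an algorithm that, given an instance of Problem 1 and $0<\varepsilon\le1$, performs a number of real operations polynomial in $M$, $\beta$ and $1/\varepsilon$. If the instance is infeasible, it reports this. Otherwise it returns an admissible green trajectory with

$$J\le(1+\varepsilon)J^*,$$

whose acceleration has at most $5N$ affine pieces.

*Proof.* Use the energy levels $e_j=\theta\Lambda^{-2}(1+\theta)^j$, for $j=0,1,\dots$, up to the first one exceeding $4\Lambda^4$. There are $O(\gamma/\theta)$ of them.

A *label* $(p,w,e)$ stores an admissible green trajectory from the origin to $p$, with final speed $w$ and with $\rho_u\int u^2\le e$. An *extension* of this label is a simple arc that leaves $p$ with speed $w$ and crosses every light on its way on green. Its *charge* is $e$ plus $\rho_u$ times the energy of the arc. The algorithm is as follows.

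1. Create the label $(\text{origin},v_0,0)$.
2. Process the lights $1,\dots,N-1$ in order. For each corner $q$ of the current light, each bucket $I$ of $q$ and each level $e_j$, consider all extensions of earlier labels that end at $q$ with speed in $I$ and charge at most $e_j$. If there are any, keep one of least final speed $w^-$ and one of greatest final speed $w^+$. Create the labels $(q,w^-,e_j)$ and $(q,w^+,e_j)$.
3. Among all extensions of all labels to $L_N$, minimize $\rho_t t_N$ plus the charge, and return the corresponding trajectory. If there is no such extension, report infeasibility.

*Running time.* There are polynomially many labels. For one label, each optimization in steps 2 and 3 is over the 15 parameters of a simple arc. By (2), the feasible parameter set is compact and is described by $O(M)$ polynomials of bounded degree.

Apply (QE) with the objective as the free variable, and inspect the roots of the resulting polynomials to find the optimum. Then recover the parameters one at a time in the same way. Each such optimization takes $M^{O(1)}$ real operations.

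*Accuracy.* Every returned trajectory is admissible and green, and consists of at most $N$ simple arcs. Suppose now that $J^*<\infty$. Give each label the potential $\Phi=e+V_p(w)$, so that the initial label has potential $J^*$.

Suppose a label has $\Phi\le(1+4\theta)^kJ^*$ for some $k<N$. Take an optimal continuation from it. If this continuation touches no further corner before light $N$, it is one simple arc by Lemma 1. Step 3 then returns a cost of at most $\Phi$.

Otherwise its first arc is an extension to a corner $q$, with final speed $\nu$ and charge $e'$, and

$$e'+V_q(\nu)\le\Phi\le2J^*\le4\Lambda^4.$$

The least level $e_j\ge e'$ satisfies $e_j\le(1+\theta)e'+\theta J^*$. For this level and a bucket containing $\nu$, step 2 creates labels with $w^-\le\nu\le w^+$. By Theorem 1, one of them has potential at most

$$(1+3\theta)\Phi+\theta J^*\le(1+4\theta)^{k+1}J^*.$$

Each repetition advances by at least one light. The returned cost is therefore at most $(1+4\theta)^NJ^*\le(1+\varepsilon/2)J^*$. ∎

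The numbers used by this algorithm can have very long exact representations. A tolerance on the limits removes that difficulty.

**Corollary 3.** Let $0<\varepsilon\le1$ and $0<\zeta\le\min\{1,v_{\min}/2\}$. For every feasible instance, one can compute a green trajectory with $J\le(1+\varepsilon)J^*$ that violates each speed and acceleration limit by at most $\zeta$. The number of bit operations is polynomial in $M$, $\beta$, $1/\varepsilon$ and $\log(1/\zeta)$.

*Proof.* Let $\xi$ be a rational number within a factor of two of $\varepsilon\zeta\Lambda^{-C'}$, for a large absolute constant $C'$. Continue the sequence $z_k$ only until $\Lambda z_k\le\xi$. Innermost buckets then have length at most $\xi$.

In each label other than the first, replace $w$ by a rational interval $W\subset[v_{\min},v_{\max}]$ of length at most $4\xi$ that contains all admissible speeds within $\xi$ of $w$. Extensions may start with any speed in $W$. Every subproblem now has a bounded number of variables and rational data of polynomial length. It can be solved exactly in polynomial time, using algebraic numbers of bounded degree.

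Repeat the accuracy argument with $\Phi=e+\inf_WV_p$. For an innermost bucket, the new interval $W$ contains $\nu$ itself. For the other buckets, the proof of Theorem 1 is unchanged. We obtain a green path of cost at most $(1+\varepsilon/2)J^*$, admissible except for speed jumps of size at most $4\xi$ at corners.

For a jump of signed size $\delta$ at time $t_p$, add $-\delta s(1-\Lambda s)^2$ to the position for $s=t-t_p\in[0,1/\Lambda]$. This removes the jump. The corrections act on intervals with disjoint interiors and vanish at all corner times, so the path remains green. They change the speed by at most $4\xi$, the acceleration by at most $16\Lambda\xi$, and the cost by at most $\xi\Lambda^{O(1)}$. Since $J^*\ge\Lambda^{-2}$, a sufficiently large $C'$ gives the claim. ∎

**Remark 1.** For $N=1$, step 2 is empty and the algorithm returns the exact optimum of the problem solved in [1]. For general $N$, the polynomial obtained from (QE) has large degree, and we make no claim of real-time performance. The input size counts windows, so a periodic light contributes one window for each cycle in the horizon.

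### B. Exact Optimal Control Problem

We now show that some approximation is unavoidable unless P = NP. We reduce from the NP-complete problem Partition [15]: given positive integers $\alpha_1,\dots,\alpha_n$, decide whether $\sum_js_j\alpha_j=0$ for some $s\in\{-1,1\}^n$.

Put $r=4n+4$ and $k_j=4j-2$. Let $\mathcal S$ be the space of $C^2$ cubic splines on $[0,r]$ with integer knots and $y(0)=y'(0)=y''(r)=0$. Define

$$\langle y,z\rangle=\int_0^ry''z''\,dt,\qquad \mu_k(y)=y'''(k^+)-y'''(k^-),$$

with $y'''(r^+)=0$. For $y\in\mathcal S$ and any $z$ with square-integrable second derivative and $z(0)=z'(0)=0$, integration by parts gives

$$\langle y,z\rangle=\sum_{k=1}^r\mu_k(y)z(k). \tag{7}$$

**Lemma 3.** One can compute in polynomial time rational numbers $h>0$ and $E_0$, and splines $\psi,\varphi_1,\dots,\varphi_n\in\mathcal S$ with rational coefficients, with the following properties. For $s\in\{-1,1\}^n$, write $\chi_s=\sum_js_j\varphi_j$ and $y_s=\psi+\chi_s$.

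1. We have $\varphi_j(k_j)=4$ and $|\varphi_j(k_j\pm1)-1|\le0.01$, and $\varphi_j$ vanishes at all other integers. Also $|\chi_s|\le4.01$, and the first two derivatives of $\psi$ and $\chi_s$ are bounded by an absolute constant.
2. The number $\mu_k(y_s)$ has sign $s_j$ at $k=k_j$ and sign $-s_j$ at $k=k_j\pm1$. For $k=4,8,\dots,r$, it has the sign of $\mu_k(\psi)\ne0$. Moreover, $\mu_r(\psi)<0$.
3. $\langle y_s,y_s\rangle=E_0+36h^2\big(\sum_js_j\alpha_j\big)^2$.

The proof is given in Appendix C.

**Theorem 4.** Fix positive rational numbers $T,a,b,\rho_t,\rho_u$ and $v_{\min}<v_0<v_{\max}$. Deciding whether $J^*\le J_0$ for a given rational $J_0$ is NP-hard, even for feasible instances in which every light has period $T$ and is green for two thirds of each period. Unless P = NP, the dependence on $1/\varepsilon$ in Corollary 3 cannot be replaced by polynomial dependence on $\log(1/\varepsilon)$.

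*Proof.* Put $\sigma=T/18$ and $H=v_0\sigma$. Let $\Delta$ be a large integer depending only on the fixed parameters. On $[0,r\Delta]$, define

$$\bar x(t)=v_0t+H\psi(t/\Delta),\qquad x_s(t)=v_0t+Hy_s(t/\Delta).$$

Their speeds are $v_0+O(1/\Delta)$ and their accelerations are $O(1/\Delta^2)$, so they are admissible. The road ends at $L_N=\bar x(r\Delta)=x_s(r\Delta)$.

Define the *delay* of a trajectory at position $L$ by

$$\omega_x(L)=\frac{x^{-1}(L)-\bar x^{-1}(L)}{\sigma}.$$

If $L=\bar x(t)+yH$ with $|y|\le5$, the speed estimates and the bound on $\chi_s'$ give

$$\frac{t-\bar x^{-1}(L)}\sigma=-y+O(1/\Delta),\qquad \omega_{x_s}(L)=-\chi_s(t/\Delta)+O(1/\Delta). \tag{8}$$

For the second estimate, apply the first at the time $x_s^{-1}(L)=t+O(1)$. Choose $\Delta$ so that these errors are at most $0.01$. Below, $\approx$ means equality to within $0.1$.

**Placing the lights.** A light is determined by its position and one open red interval of duration $6\sigma$. In terms of delay, it is red on an interval of length 6, repeated with period 18.

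A *deadline light at* $(k,y)$ stands at $\bar x(k\Delta)+yH$ and is red during $(k\Delta,k\Delta+6\sigma)$. A *release light at* $(k,y)$ stands at the same position and is red during $(k\Delta-6\sigma,k\Delta)$. We use the lights in Table I. The last column follows from (8).

**Table I. Lights in the reduction**

| Light | Location | Red delays, modulo 18 |
|---|---|---|
| Upper fence | throughout the road | $(5,11)$ |
| Lower fence | throughout the road | $(-11,-5)$ |
| Separator | throughout $I_j=[\bar x(k_j\Delta)-4H,\ \bar x(k_j\Delta)+4H]$ | $(-3,3)$ |
| Deadline at $(k,0)$ | $k\in\{4,8,\dots,r\}$, $\mu_k(\psi)>0$ | $(0,6)$ |
| Release at $(k,0)$ | $k\in\{4,8,\dots,r\}$, $\mu_k(\psi)<0$ | $(-6,0)$ |
| Deadline at $(k,-\varphi_j(k))$ | $k=k_j\pm1$ | $\approx(1,7)$ |
| Release at $(k,\varphi_j(k))$ | $k=k_j\pm1$ | $\approx(-7,-1)$ |
| Deadline at $(k_j,4)$ | $1\le j\le n$ | $\approx(-4,2)$ |
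| Release at $(k_j,-4)$ | $1\le j\le n$ | $\approx(-2,4)$ |

Each fence or separator family has gaps of at most $\sigma v_{\min}/4$, including the gaps to the ends of its stretch. These lights stand at points $\bar x(t)$ with rational $t$, chosen so that all positions are distinct. There are $O(n)$ lights and $O(n^2)$ windows, and the construction takes polynomial time.

**Every $x_s$ is green.** By (8), $|\omega_{x_s}|\le4.1$, so $x_s$ passes the fences. On $I_j$ its delay is $\approx-4s_j$, so it passes the separators. It crosses each light at $(k,0)$ exactly at the end of a green window. In each remaining deadline–release pair, it crosses one light exactly at the end of a green window. It crosses the other with delay $\approx-s_j$ if $k=k_j\pm1$, or $\approx-4s_j$ if $k=k_j$. These delays are green by Table I.

**No green trajectory is cheaper than all the $x_s$.** Let $x$ be green, start from the given initial state, and have speed at least $v_{\min}/2$. No other limit will be used.

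Across one gap, the delay changes by at most $1/2$. Since it starts at zero, induction along each fence shows that $|\omega_x|\le5.5$ everywhere. Likewise, the separators force either $\omega_x\le-2.5$ throughout $I_j$ or $\omega_x\ge2.5$ throughout $I_j$. Put $s_j=1$ in the first case and $s_j=-1$ in the second.

Table I now shows that $x$ crosses every deadline light with $k\ne k_j$ no later than $k\Delta$. It crosses every release light with $k\ne k_j$ no earlier than $k\Delta$. At $k_j$, it meets the deadline if $s_j=1$ and respects the release time if $s_j=-1$. In particular, the last light gives $t_N\ge r\Delta$.

Set $z(t)=(x(\Delta t)-x_s(\Delta t))/H$. By Lemma 3(2), the preceding conclusions give

$$\mu_k(y_s)z(k)\ge0\qquad(1\le k\le r).$$

By (7), $\langle y_s+z,y_s+z\rangle\ge\langle y_s,y_s\rangle$. Hence

$$J(x)\ge J(x_s)=J_0+36\rho_uH^2\Delta^{-3}h^2\Big(\sum_js_j\alpha_j\Big)^2,$$

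where $J_0=\rho_t r\Delta+\rho_uH^2\Delta^{-3}E_0$.

If a partition exists, then $J^*=J_0$. Otherwise every trajectory considered above costs at least $J_0+36\rho_uH^2\Delta^{-3}h^2$. This proves NP-hardness.

The relative gap is a positive rational number of polynomial bit length. The lower bound also covers every trajectory that Corollary 3 may return. An algorithm as in that corollary, but polynomial in $\log(1/\varepsilon)$, would therefore decide Partition in polynomial time. ∎

## IV. Numerical Example

The following example shows why the algorithm stores extreme speeds. Take $a=b=1$, $v_0=10$ and speed limits 1 and 20. For a rational $c\in[10,11]$, place lights at $10$, $10+c$ and $9.5+2c$. Their green windows are $\{1\}$, $\{2\}$ and $[3,4]$.

The vehicle must cover distance 10 in the first second. The greatest speed it can then have is $9+\sqrt2$, obtained by braking fully and then accelerating fully for time $1/\sqrt2$.

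To avoid reaching the third light early, it needs $v(2)\le c$. It must also cover distance $c$ during the next second after the first light. The least speed $v(1)$ that permits both is $c+1-\sqrt2$, obtained by accelerating fully for time $1/\sqrt2$ and then braking fully.

Every feasible trajectory therefore satisfies

$$c+1-\sqrt2\le v(1)\le9+\sqrt2.$$

For $c=10.828$, this interval is approximately $[10.41379,10.41421]$. As $c$ increases to $8+2\sqrt2$, it shrinks to a single irrational point. Any fixed finite grid of rational speeds thus misses all feasible trajectories for some $c$. In contrast, step 2 of the algorithm stores the greatest reachable speed $9+\sqrt2$, which has a feasible continuation for every such $c<8+2\sqrt2$.

## V. Conclusions

This paper extended the ECO-AND solution from one traffic light to any number of lights with listed green windows, positive weights and a positive minimum speed. In the real-number model, the global optimum can be approximated to any relative accuracy in fully polynomial time, with all constraints met exactly. Exact optimization is NP-hard, even with a common cycle time and green fraction.

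Two questions remain. One is whether exact compliance with the speed and acceleration limits can be achieved with polynomially many bit operations. The other is whether specialized formulas for simple arcs can replace quantifier elimination and make the scheme fast enough for use on board.

## Appendix A. Proof of Lemma 1

**Part 1.** Shift an arc to $[0,\ell]$. Let $\mathcal V$ be the convex set of admissible speed profiles with the same two end speeds. The arc touches no corner in its interior. A small step toward any profile in $\mathcal V$ with the same integral therefore sweeps no corner. By convexity, $v$ minimizes the energy among all such profiles.

The pointwise largest and smallest members of $\mathcal V$ are

$$\min\{v(0)+at,\ v_{\max},\ v(\ell)+b(\ell-t)\},$$

$$\max\{v(0)-bt,\ v_{\min},\ v(\ell)-a(\ell-t)\}.$$

If $v$ is either of these, the claim holds. Otherwise $\int v$ is interior to the range of attainable distances. The minimum energy is a convex function of distance, so it has a subgradient $\lambda$ there. Thus $v$ minimizes $\int(u^2-\lambda v)\,dt$ over $\mathcal V$. By reflection, assume $\lambda\ge0$.

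Replace a profile by its least concave majorant. This preserves the end speeds, the upper speed limit and the acceleration limits, and it does not decrease the integral. If it changes the profile, it strictly decreases the energy, by Jensen's inequality on the intervals where the two differ. Hence $v$ is concave. The same argument shows that $v$ remains optimal when the lower speed limit is dropped.

The set $\{v=v_{\max}\}$ is an interval, possibly empty. On a component of its complement, let $f$ be a bounded, compactly supported perturbation with $\int f=0$ and $-b\le u+f\le a$. Optimality gives $\int(2u+\lambda t)f\,dt\ge0$. It follows that on this component $u$ is the projection of $C_0-\lambda t/2$ onto $[-b,a]$, for some constant $C_0$.

If the upper speed limit is never reached, this gives at most four affine pieces of constant sign. Otherwise there are at most two pieces with $u\ge0$, one with $u=0$, and two with $u\le0$. The arc is therefore simple.

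**Part 2.** Let $\hat v$ be the least nondecreasing concave majorant of $v$ on $[t_p,t_N]$. It is admissible, has the same initial speed, and uses no more energy. Since $x$ touches no corner, a small step from $v$ toward $\hat v$ remains green. If $\hat v\ne v$, this step gives a strictly earlier arrival, contradicting optimality. Thus $v$ is nondecreasing and concave, and its constant continuation is concave too. ∎

## Appendix B. Proof of Lemma 2

Since $v$ is convex, $u$ is nondecreasing.

**Part (a).** For $0\le Q\le3\kappa\eta$, put $P=\eta+Q\le2\eta$. Define

$$f_1=(\lambda_1-u)_+\mathbf 1_{[0,\kappa\ell]},\qquad f_2=(u-\lambda_2)_+\mathbf 1_{[2\ell/3,\ell]},$$

with levels chosen so that $\int f_1=P$ and $\int f_2=Q$. The levels can be taken in $[-b,a]$, because monotonicity and (3) give

$$\int_0^{\kappa\ell}(a-u)\,dt\ge\kappa A\ge2\eta,\qquad \int_{2\ell/3}^\ell(u+b)\,dt\ge\frac B3\ge3\kappa\eta.$$

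The quantity $\int t(f_1-f_2)\,dt$ is continuous in $Q$ and positive at $Q=0$. At $Q=3\kappa\eta$, it is at most $2\kappa\eta\ell-(2\ell/3)3\kappa\eta=0$. Choose $Q$ so that it vanishes.

Set $\tilde u=u+f_1-f_2$ and $\tilde v(0)=\nu-\eta$. The difference $\tilde v-v$ rises from $-\eta$ to $Q$ and then falls to zero. Its integral is $-\int t(f_1-f_2)\,dt=0$. Hence the final state is unchanged, and $x-\eta t\le\tilde x\le x$.

We check the speed limits. On the initial interval where $f_1>0$, the speed $\tilde v$ is affine and both its end values are at least $v_{\min}$. Afterwards $\tilde v\ge v\ge v_{\min}$. On $[0,2\ell/3]$, convexity of $v$ gives

$$\tilde v\le v+Q\le v_{\max}-\frac{v_{\max}-\nu}3+3\kappa\eta\le v_{\max}.$$

On the last third, $\tilde v$ is convex and both its end values are at most $v_{\max}$.

Let $\bar u$ be the mean of $u$ on $[0,\ell]$, so that $\bar u\le\min\{a,\sqrt{E/\ell}\}$. Averaging $\tilde u$ on the two modified intervals gives

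$$\lambda_1\le\bar u+\frac P{\kappa\ell},\qquad \lambda_2\ge\bar u-\frac{3Q}\ell.$$

Since $\tilde u^2-u^2\le2\tilde u(\tilde u-u)$, we obtain

$$\Delta E\le2\lambda_1P-2\lambda_2Q\le2\bar u\eta+\frac{2P^2}{\kappa\ell}+\frac{6Q^2}\ell\le2\bar u\eta+\frac{10\eta^2}{\kappa\ell}.$$

**Part (b).** Put $Z=\int_0^\ell(a-u)\,dt=\nu+a\ell-v(\ell)$. Both factors in the integral for $A$ are nonincreasing, so Chebyshev's integral inequality gives $A\ge Z/2$. Thus $\eta\le A\le Z\le2A$.

For $y\in[v_{\min},v(\ell)]$, define

$$v_y(t)=\min\{\nu-\eta+at,\ \max\{v(t),y\}\}.$$

This profile is admissible and has end speeds $\nu-\eta$ and $v(\ell)$. At $y=v_{\min}$, its integral is at most $m\ell$. At $y=v(\ell)$, it dominates $\min\{\nu-\eta+at,v(\ell)\}$, so its integral is at least

$$\ell(m+A-\eta)-\frac{(Z-\eta)^2}{2a}\ge m\ell+\ell(A-\eta)-\frac{2A^2}a\ge m\ell.$$

Choose $y$ so that the integral equals $m\ell$, and put $\tilde v=v_y$.

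The function $\nu-\eta+at-v(t)$ is nondecreasing. Therefore $\tilde v-v$ first lies in $[-\eta,0)$ and is afterwards nonnegative. This gives $x-\eta t\le\tilde x\le x$.

Finally, $\tilde u\in\{a,u,0\}$ almost everywhere, so $\tilde u^2-u^2\le2a(a-u)$. Hence $\Delta E\le2aZ\le4aA$. ∎

## Appendix C. Proof of Lemma 3

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and

$$\psi''(4j)=-16(-1)^{n-j}\quad(0\le j\le n),\qquad \psi''(r)=0,$$

with $\psi''$ affine between these points. Then $|\psi''|\le16$ and $|\psi'|\le32$. Also

$$|\mu_{4j}(\psi)|=16\quad(1\le j<n),\qquad \mu_{4n}(\psi)=12,\qquad \mu_r(\psi)=-4,$$

and all other $\mu_k(\psi)$ vanish.

For $y\in\mathcal S$, expand $y''$ in the piecewise affine hat functions at $0,\dots,r-1$. The integrals of $y''$ against these functions are

$$\delta_0(y)=y(1),\qquad \delta_k(y)=y(k-1)-2y(k)+y(k+1)\quad(1\le k<r).$$

Their Gram matrix $\Gamma$ is positive definite and tridiagonal. The matrix $6\Gamma$ has diagonal $(2,4,\dots,4)$ and off-diagonal entries 1. Thus a member of $\mathcal S$ is determined by arbitrary values at $1,\dots,r$, and

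$$\langle y,z\rangle=\delta(y)^{\mathsf T}\Gamma^{-1}\delta(z).$$

The inverse has the standard form $(\Gamma^{-1})_{kl}=f_kg_l$ for $k\le l$ [16]. Here $f$ and $g$ both solve

$$f_{k-1}+4f_k+f_{k+1}=0,$$

with boundary conditions $2f_0+f_1=0$ and $g_r=0$. They are rational, of polynomial bit length, and normalized so that $f_{k+1}g_k-f_kg_{k+1}=-6$. The formula can be checked by multiplying by $\Gamma$.

For $k=k_j$, choose $c_j,c_j'$ to solve

$$c_jf_{k-1}+c_j'f_{k+1}=\alpha_j,\qquad c_jg_{k-1}+c_j'g_{k+1}=\alpha_j.$$

The determinant is $-4(f_{k-1}g_k-f_kg_{k-1})\ne0$. Let $\varphi_j\in\mathcal S$ take the values

$$1+hc_j,\qquad 4,\qquad 1+hc_j'$$

at $k_j-1,k_j,k_j+1$, and vanish at the other integers. The recurrence gives

$$\sum_kf_k\delta_k(\varphi_j)=-6\sum_kf_k\varphi_j(k)=-6h\alpha_j,$$

and the same holds with $g$ in place of $f$.

The vector $\delta(\varphi_j)$ is supported in $[4j-4,4j]$. Hence $\langle\varphi_i,\varphi_j\rangle=36h^2\alpha_i\alpha_j$ for $i<j$. By (7), $\langle\psi,\varphi_j\rangle=0$. This proves property 3, with

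$$E_0=\langle\psi,\psi\rangle+\sum_j\big(\langle\varphi_j,\varphi_j\rangle-36h^2\alpha_j^2\big).$$

At $h=0$, the function $\varphi_j$ is six times the cardinal cubic B-spline supported on $[4j-4,4j]$. It takes values in $[0,4]$, and its third derivative has jumps $6,-24,36,-24,6$. At multiples of 4, these splines contribute at most 12 in absolute value to $\mu_k(y_s)$. They contribute at most 6 at $4n$ and nothing at $r$. Thus properties 1 and 2 hold at $h=0$, and every required sign has margin at least 4.

The coefficients of $\varphi_j$ are affine in $h$, with rational coefficients of polynomial length. We can therefore compute $h>0$ of polynomial length such that the changes in the $\varphi_j$, summed in absolute value over $j$, are at most $0.01$ in the $C^2$ norm and in each $\mu_k$. Properties 1 and 2 then hold for every $s$. ∎

## References

[1] X. Meng and C. G. Cassandras, "Optimal control of autonomous vehicles approaching a traffic light," arXiv:1802.09600, 2018.

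[2] X. Meng and C. G. Cassandras, "Eco-driving of autonomous vehicles for nonstop crossing of signalized intersections," *IEEE Trans. Autom. Sci. Eng.*, vol. 19, no. 1, pp. 320–331, 2022.

[3] F. N. Tzortzoglou, L. E. Beaver, and A. A. Malikopoulos, "Closed-form characterization of constrained double-integrator optimal control," arXiv:2604.13007, 2026.

[4] X. Meng and C. G. Cassandras, "A real-time optimal eco-driving approach for autonomous vehicles crossing multiple signalized intersections," in *Proc. American Control Conference*, 2019; arXiv:1901.11423.

[5] X. Meng and C. G. Cassandras, "Trajectory optimization of autonomous agents with spatio-temporal constraints," *IEEE Trans. Control Netw. Syst.*, vol. 7, no. 3, pp. 1571–1581, 2020.

[6] G. De Nunzio, C. Canudas de Wit, P. Moulin, and D. Di Domenico, "Eco-driving in urban traffic networks using traffic signals information," *Int. J. Robust Nonlinear Control*, vol. 26, no. 6, pp. 1307–1324, 2016.

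[7] C. Sun, J. Guanetti, F. Borrelli, and S. J. Moura, "Optimal eco-driving control of connected and autonomous vehicles through signalized intersections," *IEEE Internet Things J.*, vol. 7, no. 5, 2020.

[8] "Mixed-integer optimal control with disjunctive characteristic time constraints for energy-optimal speed planning," 2025. Available: repository.lsu.edu/eecs_pubs/2836.

[9] J. Johnson and K. Hauser, "Optimal acceleration-bounded trajectory planning in dynamic environments along a specified path," in *Proc. IEEE Int. Conf. Robotics and Automation*, 2012.

[10] B. Donald, P. Xavier, J. Canny, and J. Reif, "Kinodynamic motion planning," *J. ACM*, vol. 40, no. 5, pp. 1048–1066, 1993.

[11] O. H. Ibarra and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *J. ACM*, vol. 22, no. 4, pp. 463–468, 1975.

[12] H. Kellerer, R. Mansini, U. Pferschy, and M. G. Speranza, "An efficient fully polynomial approximation scheme for the subset-sum problem," *J. Comput. Syst. Sci.*, vol. 66, no. 2, pp. 349–370, 2003.

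[13] T. Badics and E. Boros, "Minimization of half-products," *Math. Oper. Res.*, vol. 23, no. 3, pp. 649–660, 1998.

[14] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[15] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[16] G. Meurant, "A review on the inverse of symmetric tridiagonal and block tridiagonal matrices," *SIAM J. Matrix Anal. Appl.*, vol. 13, no. 3, pp. 707–728, 1992.
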